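# Split hierarchical variational inequality problems and fixed point problems: a corrected convergence theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ansari, Rehan and Wen stated a weak convergence theorem for a method that seeks a fixed point of a nonexpansive mapping solving a split hierarchical Minty variational inequality problem. We show that the theorem is false as stated, and give a short elementary proof of a corrected version. The correction adds two hypotheses: the relaxation parameters $\lambda_n$ do not tend to $1$, and the monotone operator $f$ of the first inequality is pseudomonotone$_*$. It also drops three of the original hypotheses and yields strong convergence. The correction is exact: for any given monotone continuous $f\not\equiv0$ and any given $\{\lambda_n\}\subset(0,1)$, the original statement holds for all choices of the remaining data if and only if both added hypotheses hold.

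**MSC:** 49J40; 47J20; 47H09

**Keywords:** split hierarchical variational inequality problems; fixed point problems; cutter operators; pseudomonotone$_*$ operators; strong convergence

## 1 Introduction

The *split feasibility problem* of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Censor and Segal [2] replaced the two sets by fixed point sets, and Censor, Gibali and Reich [3] replaced them by solution sets of variational inequalities. Ansari, Nimana and Petrot [4] combined these extensions in the following problem.

Let $H_1,H_2$ be real Hilbert spaces, $f,T:H_1\to H_1$ and $h,S:H_2\to H_2$ operators, and $A:H_1\to H_2$ a bounded linear operator. The *split hierarchical variational inequality problem* asks for $x^*\in\operatorname{Fix}(T)$ with $Ax^*\in\operatorname{Fix}(S)$ and

$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{Fix}(T),\tag{1}$$

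$$\langle h(Ax^*),y-Ax^*\rangle\ge0\quad\text{for all }y\in\operatorname{Fix}(S).\tag{2}$$

In the *Minty* version, (1) and (2) are replaced by

$$\langle f(x),x-x^*\rangle\ge0\quad\text{for all }x\in\operatorname{Fix}(T),\tag{3}$$

$$\langle h(y),y-Ax^*\rangle\ge0\quad\text{for all }y\in\operatorname{Fix}(S).\tag{4}$$

We write $\Gamma$ for the solution set of the Minty version.

Ansari, Rehan and Wen [5] proposed an iteration for finding a point of $\operatorname{Fix}(K)\cap\Gamma$, where $K$ is nonexpansive. Their main result, [5, Theorem 3.1], asserts weak convergence to such a point. It is reproduced in Section 3 as Assertion A. We know of no other proof of it and of no published correction.

**Assertion A is false, so it cannot be proved at its stated strength.** Example 3.1 refutes it with linear operators in the plane. We prove the following instead.

- Under the hypotheses of [5], the iterates always converge strongly. If $\lambda_n\not\to1$, the limit has every asserted property except possibly (3). If moreover $f$ is pseudomonotone$_*$, then (3) holds too (Theorem 3.1).
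- For every monotone continuous $f\not\equiv0$ and every $\{\lambda_n\}\subset(0,1)$, Assertion A fails for some choice of the other data if either added hypothesis is violated (Theorem 3.2).

The simplification comes from noticing that the hypotheses $\sum\alpha_n<\infty$ and $\|x_{n+1}-x_n\|=o(\alpha_n)$ of [5] make $\{x_n\}$ a Cauchy sequence. One estimate and continuity then identify the limit. The argument in [5] uses a quasi-Fejér lemma, the demiclosedness principle, strong nonexpansiveness and Opial's theorem. None of these is needed here.

Several ingredients come from earlier work. Dividing an estimate by the step size under a little-$o$ hypothesis is a device of Moudafi [6] and Iiduka [7]; see also [8] and [4, 5]. Our inequality (9) is inequality (8) of [5]. The last step of our proof is the cutting plane argument, which goes back to Bruck [9] for paramonotone operators and to Crouzeix, Marcotte and Zhu [10] for pseudomonotone$_*$ operators. Hadjisavvas and Schaible [11] showed that pseudomonotonicity$_*$ is essentially necessary for that argument, and Theorem 3.2 is an algorithmic counterpart of their result. Hieu [12] gave a planar example in which a different split method fails without paramonotonicity.

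## 2 Preliminaries

Let $H$ be a real Hilbert space.

**Definition 2.1** An operator $U:H\to H$ is called

(a) *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y$;

(b) *strongly nonexpansive* if it is nonexpansive and $(x_n-y_n)-(Ux_n-Uy_n)\to0$ for all bounded sequences with $\|x_n-y_n\|-\|Ux_n-Uy_n\|\to0$;

(c) a *cutter* if $\langle x-Ux,Ux-q\rangle\ge0$ for all $x\in H$ and $q\in\operatorname{Fix}(U)$;

(d) *monotone* if $\langle Ux-Uy,x-y\rangle\ge0$ for all $x,y$.

The metric projection $P_C$ onto a nonempty closed convex set $C$ is a strongly nonexpansive cutter with fixed point set $C$ (see [13]). We use this only in constructing examples.

**Definition 2.2** ([10]) A monotone operator $f:H\to H$ is *pseudomonotone$_*$* if

$$\langle f(a),a-b\rangle=\langle f(b),a-b\rangle=0\quad\Longrightarrow\quad f(a)=kf(b)\ \text{ for some }k>0.$$

**Remark 2.1** This holds, with $k=1$, when $f$ is *paramonotone*, that is, monotone with $f(a)=f(b)$ whenever $\langle f(a)-f(b),a-b\rangle=0$. Strictly monotone operators, inverse strongly monotone operators and gradients of differentiable convex functions are all paramonotone.

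The next fact is Minty's lemma [14]. We include its proof for completeness.

**Lemma 2.1** *If $T$ is a cutter and $f$ is monotone and continuous, then (1) and (3) are equivalent for $x^*\in\operatorname{Fix}(T)$.*

*Proof* Monotonicity shows that (1) implies (3). For the converse, note that

$$\operatorname{Fix}(T)=\bigcap_{x}\{q:\langle x-Tx,Tx-q\rangle\ge0\},$$

where the inclusion $\supset$ follows by taking $x=q$. Hence $\operatorname{Fix}(T)$ is convex. Apply (3) at $x^*+t(x-x^*)$, divide by $t$ and let $t\downarrow0$. □

## 3 Algorithms and convergence results

The standing assumptions are as follows.

**(H)** The operators $f,h$ are monotone and continuous, $T,S$ are nonexpansive cutters, $A$ is bounded and linear, $K:H_1\to H_1$ is nonexpansive, and $\operatorname{Fix}(K)\cap\Gamma\ne\emptyset$.

**Algorithm 3.1** ([5]) Fix $\{\alpha_n\},\{\beta_n\},\{\lambda_n\}\subset(0,1)$, a number $\gamma>0$ with $\gamma\|A\|^2<2$, and $x_0\in H_1$. For $n\ge0$, set

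$$\begin{aligned}
z_n&=x_n-\gamma A^*\bigl(I-S(I-\beta_nh)\bigr)Ax_n,\\
y_n&=T(I-\alpha_nf)z_n,\\
x_{n+1}&=\lambda_nx_n+(1-\lambda_n)Ky_n.
\end{aligned}\tag{5}$$

We keep the numbering of the conditions in [5]:

(i) there is $n_0$ such that $\langle h(Ax_n),S(I-\beta_nh)Ax_n-Ap\rangle\ge0$ for all $n\ge n_0$ and $p\in\Gamma$;

(ii) $\{f(z_n)\}$ is bounded;

(iii) $\sum\alpha_n<\infty$;

(iv) $\beta_n\to0$;

(v) $\|x_{n+1}-x_n\|=o(\alpha_n)$ and $\alpha_n=o(\beta_n^2)$;

(vi) $\{h(Ax_n)\}$ is bounded.

**Assertion A** ([5, Theorem 3.1]) *If (H) and (i)–(vi) hold and $S$ is strongly nonexpansive, then $\{x_n\}$ and $\{y_n\}$ converge weakly to a point of $\operatorname{Fix}(K)\cap\Gamma$.*

The nonemptiness assumptions on $\operatorname{Fix}(T)$, $\operatorname{Fix}(S)$ and $A(H_1)\cap\operatorname{Fix}(S)$ listed in [5] follow from $\Gamma\neq\emptyset$.

Here is the corrected theorem. It does not assume (ii), (vi) or strong nonexpansiveness of $S$.

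**Theorem 3.1** *Assume (H), (i) and (iii)–(v). Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly. Put $x^*=\lim x_n$.*

(a) *If $\lambda_n\not\to1$, then $y_n\to x^*$, $x^*\in\operatorname{Fix}(K)\cap\operatorname{Fix}(T)$, $Ax^*\in\operatorname{Fix}(S)$, inequalities (2) and (4) hold, and*

$$\langle f(x^*),x^*-p\rangle=\langle f(p),x^*-p\rangle=0\quad\text{for all }p\in\operatorname{Fix}(K)\cap\Gamma.\tag{6}$$

(b) *If $\lambda_n\not\to1$ and $f$ is pseudomonotone$_*$, then $x^*\in\operatorname{Fix}(K)\cap\Gamma$.*

*Proof* Put $w_n=S(I-\beta_nh)Ax_n$ and $r_n=Ax_n-w_n$, so that $z_n=x_n-\gamma A^*r_n$. By (iii) and (v), $\sum\|x_{n+1}-x_n\|<\infty$, so $\{x_n\}$ converges strongly. Since $\alpha_n,\beta_n\to0$ and all the operators are continuous, $\{h(Ax_n)\}$, $\{w_n\}$, $\{z_n\}$, $\{f(z_n)\}$ and $\{y_n\}$ converge strongly too. In particular, they are bounded, and their limits can be computed along any subsequence.

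(a) From now on, $n\ge n_0$ runs through an infinite set on which $1-\lambda_n$ is bounded away from $0$. By (v),

$$\|Ky_n-x_n\|=\frac{\|x_{n+1}-x_n\|}{1-\lambda_n}=o(\alpha_n).\tag{7}$$

The cutter inequality for $S$ at the point $Ax_n-\beta_nh(Ax_n)$ reads

$$\langle r_n,w_n-q\rangle\ge\beta_n\langle h(Ax_n),w_n-q\rangle\quad\text{for all }q\in\operatorname{Fix}(S).\tag{8}$$

Let $p\in\operatorname{Fix}(K)\cap\Gamma$. Taking $q=Ap$ and using (i), we get

$$\langle A^*r_n,x_n-p\rangle=\|r_n\|^2+\langle r_n,w_n-Ap\rangle\ge\|r_n\|^2.$$

Hence, with $c=\gamma(2-\gamma\|A\|^2)>0$,

$$\|z_n-p\|^2=\|x_n-p\|^2-2\gamma\langle A^*r_n,x_n-p\rangle+\gamma^2\|A^*r_n\|^2\le\|x_n-p\|^2-c\|r_n\|^2.\tag{9}$$

The cutter inequality for $T$ at $z_n-\alpha_nf(z_n)$, together with $\|y_n-p\|\ge\|Ky_n-p\|$, gives

$$\begin{aligned}
\|z_n-p\|^2&=\|z_n-y_n\|^2+2\langle z_n-y_n,y_n-p\rangle+\|y_n-p\|^2\\
&\ge\|z_n-y_n\|^2+2\alpha_n\langle f(z_n),y_n-p\rangle+\|Ky_n-p\|^2.
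\end{aligned}$$

Combining this with (9), and then using (7) and boundedness, we obtain

$$c\|r_n\|^2+\|z_n-y_n\|^2+2\alpha_n\langle f(z_n),y_n-p\rangle\le\|x_n-p\|^2-\|Ky_n-p\|^2=o(\alpha_n).\tag{10}$$

The inner product in (10) is bounded, so $\|r_n\|^2+\|z_n-y_n\|^2=O(\alpha_n)=o(\beta_n^2)$. Thus $r_n/\beta_n\to0$, $w_n\to Ax^*$, $z_n\to x^*$ and $y_n\to x^*$. Passing to the limit in the definitions of $w_n$ and $y_n$ and in (7) gives

$$SAx^*=Ax^*,\qquad Tx^*=x^*,\qquad Kx^*=x^*.$$

Dividing (8) by $\beta_n$ and passing to the limit gives (2), and (4) follows by monotonicity. Dividing (10) by $\alpha_n$ gives $\langle f(x^*),x^*-p\rangle\le0$. Since $p$ solves (1) by Lemma 2.1 and $f$ is monotone,

$$0\le\langle f(p),x^*-p\rangle\le\langle f(x^*),x^*-p\rangle\le0,$$

which is (6).

(b) By (6), $f(x^*)=kf(p)$ with $k>0$. For $x\in\operatorname{Fix}(T)$, monotonicity and (6) give

$$\langle f(x),x-x^*\rangle\ge\langle f(x^*),x-x^*\rangle=k\langle f(p),x-p\rangle\ge0.$$

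So (3) holds, and $x^*\in\operatorname{Fix}(K)\cap\Gamma$. □

The two added hypotheses cannot be weakened.

**Theorem 3.2** *Let $f:H_1\to H_1$ be monotone, continuous and not identically zero, and let $\{\lambda_n\}\subset(0,1)$. Assertion A holds for this $f$ and this $\{\lambda_n\}$, with all choices of the remaining data, if and only if $\lambda_n\not\to1$ and $f$ is pseudomonotone$_*$.*

*Proof* Sufficiency is Theorem 3.1(b). For necessity, take

$$H_2=H_1,\quad A=S=I,\quad h=0,\quad\gamma=1,\quad\alpha_n=\varepsilon(n+2)^{-2},\quad\beta_n=(n+2)^{-1/2},$$

with $0<\varepsilon\le1$. Then $z_n=x_n$ and $\sum\alpha_n<\varepsilon$. Conditions (i), (iii), (iv), (vi) and $\alpha_n=o(\beta_n^2)$ hold. We shall take $T=P_C$, so by Lemma 2.1, $\Gamma$ is the set of solutions of (1) in $C$.

*Suppose that $\lambda_n\to1$.* Choose $a$ with $f(a)\ne0$. For small $\rho>0$, we have $\langle f(x),f(a)\rangle>0$ on the segment $C$ joining $a$ to $b=a-\rho f(a)$. Take $T=P_C$, $K=I$ and $x_0=a$. Then $\Gamma=\{b\}$ and all $x_n$ lie in $C$. With $M=\max_C\|f\|$,

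$$\|x_{n+1}-x_n\|=(1-\lambda_n)\|T(x_n-\alpha_nf(x_n))-Tx_n\|\le(1-\lambda_n)M\alpha_n.$$

So (ii) and (v) hold as well. If $M\varepsilon<\|a-b\|$, then $\|\lim x_n-a\|<\|a-b\|$, so the limit is not in $\Gamma$.

*Suppose that $f$ is not pseudomonotone$_*$.* There are $a\ne b$ such that $f(a)$ and $f(b)$ are orthogonal to $a-b$, and $f(a)$ is not a positive multiple of $f(b)$. Interchanging $a$ and $b$ if necessary, we may assume $f(a)\ne0$. Put

$$C=\{x:\langle f(b),x-b\rangle\ge0\},\qquad T=P_C,\qquad x_0=a,$$

and let $K$ be the projection onto the line through $a$ and $b$. Then $b\in\operatorname{Fix}(K)\cap\Gamma$.

The operator $T$ moves points only by multiples of $f(b)$. So if $x_n=a$, then $y_n-a\in\operatorname{span}\{f(a),f(b)\}$. This span is orthogonal to $a-b$, whence $Ky_n=a$ and $x_{n+1}=a$. Thus $x_n=a$ for all $n$, and (ii) and (v) hold.

If $a$ were in $\Gamma$, then (1) would give $\langle f(a),d\rangle\ge0$ whenever $\langle f(b),d\rangle\ge0$. Write $f(a)=kf(b)+e$ with $e\perp f(b)$. The choice $d=-e$ gives $e=0$. The choice $d=f(b)$, with $f(a)\neq0$, then gives $k>0$, a contradiction. Hence $a\notin\Gamma$. □

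**Remark 3.1** The two added hypotheses correspond to two gaps in [5]. First, formulas (14) and (15) there are deduced from (13) by discarding the factors $1-\lambda_n$ and $\lambda_n(1-\lambda_n)$, which may tend to $0$. Second, after (28) there, an inequality derived for $p\in\operatorname{Fix}(K)\cap\Gamma$ is asserted for all $p\in\operatorname{Fix}(T)$. The same change of quantifier is made for $h$. In that case the conclusion is true when $\lambda_n\not\to1$, because our inequality (8) holds on all of $\operatorname{Fix}(S)$.

We close with three examples. In each, $H_1=H_2=\mathbb R^2$, $A=I$, $\gamma=1$, $\lambda_n=\frac12$ and $\beta_n=(n+2)^{-1/2}$.

**Example 3.1** (Assertion A is false) Let

$$T=S=I,\quad h=0,\quad f(s,t)=(-t,s),\quad K(s,t)=(s,0),\quad\alpha_n=(n+2)^{-2}.$$

Then $\Gamma=\{0\}\subset\operatorname{Fix}(K)$. Starting from $x_0=(1,0)$, we get $y_n=(1,-\alpha_n)$ and $x_n=z_n=(1,0)$ for all $n$. Every hypothesis of Assertion A holds, but the limit $(1,0)$ is not in $\Gamma$.

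**Example 3.2** (It is false for $K=I$ too) Keep $f$, $h$ and $T$ as above, and let $K=I$ and $S(s,t)=(s,0)$. Again $\Gamma=\{0\}$. Put $a_n=(n+3)^{-2}$ and $\alpha_n=2a_{n+1}-a_n$, so that $\alpha_n\in(0,1)$ and $\alpha_n\sim n^{-2}$. Starting from $x_0=(1,-a_0)$, induction gives

$$z_n=(1,0),\qquad y_n=(1,-\alpha_n),\qquad x_n=(1,-a_n).$$

Since $\|x_{n+1}-x_n\|=O(n^{-3})$, every hypothesis holds, yet $x_n\to(1,0)\notin\Gamma$. Thus the special case described in [5, Remark 3.1] also needs correction.

**Example 3.3** (Theorem 3.1 is not vacuous) Let

$$T=S=P_{\mathbb R^2_+},\quad K=I,\quad f\equiv(1,0),\quad h\equiv(0,1),\quad\alpha_n=(n+2)^{-2}.$$

Then $\Gamma=\{0\}$. Start from $x_0=(\frac18,\frac18)$. Since $2^{-n-3}\le\alpha_n\le\beta_n$, induction gives $z_n=w_n=(2^{-n-3},0)$, $y_n=0$ and $x_n=2^{-n}x_0$. All the hypotheses of Theorem 3.1(b) hold, and $x_n\to0\in\operatorname{Fix}(K)\cap\Gamma$.
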